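# Global Identification by Unconditional Moments in the BLP Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin and Xie (2026) show that GMM can have spurious population solutions in the demand model of Berry, Levinsohn, and Pakes (1995), even with the optimal instrument. We show that the model supplies an instrument that rules such solutions out. With one log-concave random coefficient, an explicit contrast of at most four inverted mean utilities is strictly increasing in the dispersion of tastes, for every number of products and every vector of shares. For normal tastes, its derivative lies between two positive bounds that do not involve the shares. When the random coefficient is on an exogenous characteristic, a condition on the regressors alone then yields a just-identified instrument set that identifies the model globally, for all distributions of the unobserved characteristic at once. The estimator is computed by a contraction and obeys a finite-sample error bound. Identification extends to several normal random coefficients under a support condition. Conversely, a regressor that is strictly concave in the characteristic can defeat even the conditional moment restriction. With two distinct products and discrete instruments, these results give a necessary and sufficient condition.

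## 1 Introduction

The demand model of Berry, Levinsohn, and Pakes (1995), or BLP, is usually estimated by inverting market shares and making the implied demand shocks orthogonal to a finite list of instruments. The inverse is nonlinear and has no closed form. Asymptotic theory therefore assumes that the resulting equations identify the parameters (Berry, Linton, and Pakes, 2004; Freyberger, 2015).

However, this assumption can fail. Following Domínguez and Lobato (2004), Jin and Xie (2026) give a numerical BLP example in which the optimal instrument produces a second solution. They propose to estimate the conditional moment restriction nonparametrically, and they assume that this restriction identifies the model. Two questions remain. When does the conditional restriction identify the model? And can a finite list of instruments be guaranteed to do so before any shares are observed?

In this paper, we approach both questions through a new property of the BLP inverse. Suppose that one characteristic $a$ carries a random coefficient with scale $\sigma$. Order its distinct values in a market, including the outside option, as $a_{(0)}<\dots<a_{(n)}$, and let $y_{(k)}$ be the corresponding mean utilities. For $n\ge2$, define the *curvature contrast*

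$$
C(y)=\frac{y_{(1)}-y_{(0)}}{a_{(1)}-a_{(0)}}-\frac{y_{(n)}-y_{(n-1)}}{a_{(n)}-a_{(n-1)}}. \tag{1}
$$

Our main theorem says that, with shares held fixed, $C$ is strictly increasing in $\sigma$ for every log-concave taste distribution. For normal tastes,

$$
\frac{L}{(1+\sigma^2R^2/4)^4}\ \le\ \frac{\partial C}{\partial(\sigma^2)}\ \le\ L, \tag{2}
$$

where $R=a_{(n)}-a_{(0)}$ and $L=\tfrac12(a_{(n)}+a_{(n-1)}-a_{(1)}-a_{(0)})>0$.

Greater dispersion moves consumers toward the ends of the product line, so mean utility must bend more to keep shares unchanged. This intuition can fail for the bending at a given product (Proposition 1), but it always holds for the total bending (1). The coefficients in (1) depend on characteristics and not on shares, so they are valid instruments.

**Example 1.1.** In the counterexample of Jin and Xie (2026), there are two products. The only characteristic is an exogenous price with values in $\{-4,2,3\}$, and the model is $y_j=\alpha p_j$. The contrast is $\frac32y_1-y_2$ at prices $(2,3)$, and $-\frac14y_1-\frac12y_2$ at prices $(-4,2)$. Set it to zero when the prices coincide.

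Since $C(p)=0$, the moment $\mathbb E[C(y(\sigma)-\alpha p)]$ does not involve $\alpha$. It is strictly increasing in $\sigma$ whenever the prices differ with positive probability. Together with price itself, this instrument identifies $(\sigma,\alpha)$ on $[0,\infty)\times\mathbb R$. It uses both prices, whereas the optimal instrument in their example conditions on own price.

For general regressors, including an endogenous price with a fixed coefficient, we weight markets so that the linear parameters drop out of the contrast. This gives global identification with as many instruments as parameters (Theorem 2) and an estimator with finite-sample guarantees (Theorem 3). Theorem 4 treats several random coefficients. Theorem 5 shows that some restriction on the regressors is unavoidable, even for the conditional moments.

**Related literature.** Berry and Haile (2014) identify demand under completeness, and Wang (2023) recovers a nonparametric taste distribution in the BLP model. Fox et al. (2012) use characteristics near zero in a model without demand shocks, an idea we borrow when checking support conditions. Komunjer (2012) gives general conditions for identification by unconditional moments. To our knowledge, no earlier result gives a finite list of BLP instruments that identifies the dispersion of tastes globally for all shock distributions.

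Chamberlain (1987) characterizes efficient instruments, which is a local criterion. Gandhi and Houde (2019) build instruments from differences in characteristics. Ours is of that kind, and the new element is the global guarantee. Salanié and Wolak (2022) expand the inverse around $\sigma=0$. Their expansion gives the derivative in (2) at that one point.

Demand inversion is also an optimal transport problem (Galichon and Salanié, 2022), entropically regularized in the mixed logit case. Chewi and Pooladian (2022) bound the curvature of entropic transport potentials by the Brascamp–Lieb and Cramér–Rao inequalities, and we use the same pair. Their bounds concern the level of curvature. To sign its derivative in $\sigma$, we combine the classical theory of total positivity (Karlin, 1968) with an ordering of the first and last rows of a resolvent.

**Organization.** Section 2 sets out the model and the estimator. Section 3 states the results, and Section 4 concludes. The Appendix contains the lemmas and proofs.

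**Notations.** $\mathbb E_T:=\frac1T\sum_{t=1}^T$. $\|\cdot\|$ is the Euclidean norm. $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. These operations and squares act on vectors entrywise.

## 2 Model and Estimation

### 2.1 Model

Market $t$ has products $j=1,\dots,J$ and an outside option $j=0$. Shares are

$$
s_{jt}=\int\frac{\exp(y_{jt}+\sigma_0a_{jt}v)}{\sum_{k=0}^J\exp(y_{kt}+\sigma_0a_{kt}v)}\,dF(v),
\qquad y_{jt}=p_{jt}\alpha_0+x_{jt}'\beta_0+\xi_{jt},
$$

where $F$ is known and $y_{0t}=a_{0t}=0$. Stack the regressors in the $J$-row matrix $X_t=(p_t,x_t)$. Write $b=(\alpha,\beta')'$, $\tau=\sigma^2$ and $\theta=(\tau,b)$.

For each $\tau$, positive shares determine a unique vector of mean utilities $y_t(\tau)$ (Berry, 1994). Put $\xi_t(\theta)=y_t(\tau)-X_tb$. The conditional moment restriction is

$$
\mathbb E[\xi_t(\theta)\mid z_t]=0, \tag{3}
$$

where, as in BLP, $z_t$ includes the exogenous characteristics $(x_t,a_t)$ of all products. Let $\mu_t=\mathbb E[X_t\mid z_t]$. We call the law of $(X_t,z_t)$ the *design*, and the conditional law of $\xi_t$ given $(X_t,z_t)$ the *shock distribution*.

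Write the contrast (1) of market $t$ as $C_t(y)=c_t'y$, with $c_t\in\mathbb R^J$. If several alternatives share a value of $a$, one of them represents that value, chosen by any rule based on $z_t$. Given an upper limit $\bar\tau$ for $\tau$, define

$$
h_t=\frac{c_t}{\|c_t\|},\qquad q_t=\mu_t'h_t,\qquad
\bar\ell_t=\frac{L_t}{\|c_t\|},\qquad
\underline\ell_t=\frac{\bar\ell_t}{(1+\bar\tau R_t^2/4)^4}.
$$

All four are set to zero in markets with fewer than three distinct values of $a$. A weight $\omega_t=\omega(z_t)$ is *balanced* if $\mathbb E[\omega_tq_t]=0$. Its *strength* is

$$
S(\omega)=\mathbb E\min(\omega_t\underline\ell_t,\ \omega_t\bar\ell_t).
$$

Both notions depend only on the design.

### 2.2 Estimation

Fix a vector $\phi^K(z_t)$ of $K$ bounded functions. The estimator has two steps.

**Step 1.** Among weights $\omega_t=\phi^K(z_t)'\lambda$, solve

$$
\hat S=\max\ \mathbb E_T\min(\omega_t\underline\ell_t,\ \omega_t\bar\ell_t)
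\quad\text{subject to}\quad \mathbb E_T[\omega_th_t'X_t]=0,\quad \mathbb E_T\,\omega_t^2\le1.
$$

This is a concave program, and it uses no shares. Let $\hat\omega$ be a solution and put $\hat B=\mathbb E_T\max(\hat\omega_t\underline\ell_t,\ \hat\omega_t\bar\ell_t)$.

**Step 2.** Let $\hat m(\tau)=\mathbb E_T[\hat\omega_th_t'y_t(\tau)]$, and let $\hat\tau$ minimize $|\hat m|$ on $[0,\bar\tau]$. Estimate $b$ by a linear instrumental-variables regression of $y_t(\hat\tau)$ on $X_t$.

## 3 Theory

### 3.1 General Theory

The main result concerns a single market and makes no statistical assumption.

**Theorem 1 (Monotonicity of the inverse).** *Fix any $J$, any characteristics with at least three distinct values (counting the outside option), and any positive shares.*

1. *If $F$ has a log-concave density, then $\partial_\tau C(y(\tau))>0$ for every $\tau>0$.*
2. *If $F$ is standard normal, then (2) holds for every $\tau=\sigma^2\ge0$.*

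In general no other contrast has this property.

**Proposition 1.** *Let tastes be normal and $(a_0,\dots,a_3)=(0,1,2,3)$. Consider a linear functional of $y$ that vanishes on affine functions of $a$. If it is nondecreasing in $\tau$ for all positive shares, then it is a multiple of $C$.*

**Remark 1.** Part 1 covers normal, logistic, uniform and Laplace tastes. The two bounds in Part 2 coincide at $\tau=0$, and they do not deteriorate as shares approach zero or as products are added in the interior. Proposition 1 shows that the second difference across three adjacent products can move in either direction.

### 3.2 Theory for One Random Coefficient

**Condition 3.1.**

1. (Sampling) Markets are i.i.d., $\mathbb E[\xi_t\mid z_t]=0$, and $\mathbb E[\xi_t\xi_t'\mid z_t]\preceq\bar vI$ for some $\bar v<\infty$.
2. (Regressors) $X_t$ and $a_t$ are bounded, and $\mathbb E[\mu_t'\mu_t]$ is nonsingular.
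3. (Tastes) $F$ is standard normal, and the parameter space for $\tau$ is $[0,\bar\tau]$.

**Condition 3.2.** (Curvature) There is no $b$ such that $\underline\ell_t\le q_t'b\le\bar\ell_t$ almost surely.

**Remark 2.** Condition 3.2 says that no combination of regressors imitates the bending caused by taste dispersion. At $\bar\tau=0$ it is the rank condition of a linear instrumental-variables model. It holds for every $\bar\tau$ in two leading cases.

(a) Some bounded $\omega\ge0$ is balanced and has $\mathbb E[\omega_t\bar\ell_t]>0$. A violation would give $0=\mathbb E[\omega_tq_t'b]\ge\mathbb E[\omega_t\underline\ell_t]>0$. Example 1.1 is of this type.

(b) $J\ge2$, $a$ is a regressor, and the support of the nonconstant columns of $\mu_t$ contains $\mathcal X^J$. Here $\mathcal X$ is a closed box with nonempty interior whose range of $a$ includes zero, possibly as an endpoint.

To check (b), note that a violation implies $0\le C(\mu b)\le L$ at all support points with distinct values of $a$. Take $a_j=j\epsilon$ for all $j$, or $a_j=-j\epsilon$, and let $g$ be the part of $\mu b$ that does not involve $a$. Then $0\le g_1+g_{J-1}-g_J\le(J-1)\epsilon^2$. Letting $\epsilon\to0$ and varying product $J$ shows that the slope coefficients in $g$ vanish, and then so does the intercept. Hence $q_t'b=0$, a contradiction.

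**Theorem 2 (Global identification).** *Under Conditions 3.1 and 3.2, let $b^*$ minimize $\mathbb E\,\mathrm{dist}(q_t'b,[\underline\ell_t,\bar\ell_t])^2$, and put*

$$
\omega_t^*=(\underline\ell_t-q_t'b^*)^+-(q_t'b^*-\bar\ell_t)^+.
$$

*For every $\theta_0$ and every shock distribution, the moment $\mathbb E[\omega_t^*h_t'\xi_t(\theta)]$ depends only on $\tau$, vanishes at $\tau_0$, and has derivative at least $S(\omega^*)=\mathbb E[\omega_t^{*2}]>0$ on $[0,\bar\tau]$. Consequently, $\theta_0$ is the only solution of the just-identified system*

$$
\mathbb E\big[(\omega_t^*h_t,\ \mu_t)'\,\xi_t(\theta)\big]=0.
$$

**Remark 3.** The theorem gives primitive conditions under which (3) identifies the model. This is the identification assumption of Jin and Xie (2026) when each product's instruments include $z_t$. Adding the single instrument $\omega_t^*h_t$ also removes all spurious solutions from any list that identifies $b$ at known $\tau_0$.

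**Theorem 3 (Estimation).** *Suppose Condition 3.1 holds.*

1. *In every sample with $\hat S>0$, the function $\hat m$ is strictly increasing on $[0,\bar\tau]$. The map $\tau\mapsto\tau-\hat m(\tau)/\hat B$, truncated to $[0,\bar\tau]$, is a contraction with modulus $1-\hat S/\hat B$ and fixed point $\hat\tau$.*
2. *For every $T$, $\ \mathbb E[\hat S^2(\hat\tau-\tau_0)^2]\le K\bar v/T$.*
3. *Suppose the span of $\phi^K$ contains a balanced $\omega$ with $\mathbb E\omega_t^2=1$ and $S(\omega)>0$. Suppose also that $\mathbb E[\phi^K(z_t)h_t'X_t]b=0$ implies $h_t'X_tb=0$ almost surely. Then $\hat S\ge S(\omega)-o_p(1)$ and $\hat\tau-\tau_0=O_p(T^{-1/2})$.*

**Remark 4.** The statistic $\hat S$ certifies uniqueness and measures precision before any inversion is carried out. By Lemma 5, $y_t(\tau)$ is uniformly Lipschitz, so the estimate of $b$ has the same rate under the usual rank condition. The estimator is not efficient in general, but it supplies the $\sqrt T$-consistent starting value needed for a Newton step with optimal instruments.

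If $\hat\omega\ge0$, then $\hat B=\hat m'(0)$. The first iterate from zero is then the truncated estimate from the approximation of Salanié and Wolak (2022), computed with the same instrument. The iteration map is nondecreasing, so that estimate never exceeds $\hat\tau$.

### 3.3 Theory for Several Random Coefficients

Now replace $\sigma a_{jt}v$ by $x_{jt}^{(1)\prime}U$. Here $x_{jt}^{(1)}$ consists of $d_1$ nonconstant entries of $x_{jt}$, and $U\sim N(0,\Sigma)$ with $0\preceq\Sigma\preceq\bar\tau I$.

**Condition 3.3.** There are values $\mu^i$ of $\mu_t$, for $i=1,\dots,d_1(d_1+1)/2$, with the following properties.

1. (Collinearity) At $\mu^i$, $x_j^{(1)}=a_j^ie_i$, where $0,a_1^i,\dots,a_J^i$ take at least three distinct values. The matrices $e_ie_i'$ are linearly independent.
2. (Balance) The contrast vector $c^i$ formed from $a^i$ satisfies $c^{i\prime}\mu^i=0$.
3. (Support) The nonconstant columns of $\mu^i$ lie in the interior of the support of the nonconstant columns of $\mu_t$.

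**Theorem 4.** *Under Parts 1 and 2 of Condition 3.1 and Condition 3.3, there is a bounded, just-identified instrument set, depending only on the design and $\bar\tau$, that globally identifies $(\Sigma,b)$ for every true value and every shock distribution.*

**Remark 5.** Condition 3.3 holds for any $d_1$ if $J\ge3$ and the support contains $\mathcal X^J$ for an open box whose $x^{(1)}$-range contains the origin. Take short vectors $e_i$, $a^i=(0,1,2,\dots,2)$ and $c^i=(-1,2,-1,0,\dots,0)'$, with the other regressors equal across products. The resulting instruments use only nearly collinear markets, which may be rare in practice.

### 3.4 Failure of the Conditional Restriction

We return to one normal random coefficient and let $\tau$ range over $[0,\infty)$. Call a pair $(a,g)$ *strictly concave* if $0,a_1,\dots,a_J$ are distinct and the successive slopes of $g$ in $a$, with $g_0=0$, are strictly decreasing.

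**Theorem 5.** *Let $X_t$ be bounded. Suppose that, for some $b$, the pair $(a_t,\mu_tb)$ lies almost surely in a compact set of strictly concave pairs. Then for every large enough $\sigma$ there is a bounded shock distribution such that (3) holds both at the true value $(\sigma^2,\sigma b)$ and at $(4\sigma^2,2\sigma b)$.*

**Corollary 1.** *Let $J=2$, let $z_t$ take finitely many values, and let $0,a_{1t},a_{2t}$ be distinct. Under Parts 1 and 2 of Condition 3.1, the following are equivalent.*

- (a) *The conditional restriction identifies $\theta_0$ for every true value and every shock distribution.*
- (b) *One just-identified instrument set does so.*
- (c) *There is no $b$ with $q_t'b>0$ almost surely.*

**Remark 6.** In this setting, the gap between conditional and unconditional moments disappears once identification is required for all shock distributions. Theorem 5 also applies to an ordinary specification: two products, an intercept, and a bounded positive characteristic that stays away from zero and from ties. The intercept is then strictly concave, because it is absent from the outside option. Strong instruments for price do not prevent the failure.

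## 4 Conclusion

The total curvature of the BLP inverse increases with the dispersion of tastes, whatever the shares. This turns global identification into a condition on the regressors and reduces estimation of one random coefficient to a monotone equation.

The results assume exact integration over tastes, and the identification results place the random coefficients on exogenous characteristics. We do not treat a random coefficient on an endogenous price. It also remains open whether several random coefficients can be handled without nearly collinear markets.

## Appendix A: Lemmas

The first lemma is a case of the variation-diminishing property of the exponential kernel (Karlin, 1968). We prove the form we need.

**Lemma 1 (Sign changes).** *Let $\nu\ne0$ be a signed measure on $\mathbb R$ that is nonpositive on an interval $I$ and nonnegative off $I$. Let $A(x)=\int e^{xu}d\nu(u)$ converge absolutely at $x_1<x_2<x_3$. If $A(x_1)\le0$ and $A(x_3)\le0$, then $A(x_2)<0$.*

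*Proof.* The hypotheses exclude $I=\emptyset$. Choose $k_1,k_3\ge0$ so that the convex function

$$
\chi(u)=k_1e^{(x_1-x_2)u}+k_3e^{(x_3-x_2)u}-1
$$

vanishes at the finite endpoints of $I$, is negative in its interior, and is positive outside its closure. For two distinct endpoints, the two linear equations have a positive solution. For a single point, take a double zero. For a half-line take one coefficient equal to zero, and for $I=\mathbb R$ take both. Then

$$
k_1A(x_1)+k_3A(x_3)-A(x_2)=\int|\chi(u)|e^{x_2u}\,d|\nu|(u)\ge0.
$$

If $A(x_2)\ge0$, it follows that $A(x_2)=0$ and that $\nu$ is carried by at most two points. A nonzero sum of two exponentials changes sign strictly at a zero. This contradicts $A(x_1),A(x_3)\le0$. ∎

For the next two lemmas, consider one market with distinct values $a_0<\dots<a_n$, where $n\ge2$. Alternatives are relabeled in this order, so index $0$ need not be the outside option. Let $U=\sigma v$ have log-concave density $f$, and put

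$$
Z(u)=\sum_ke^{y_k+a_ku},\qquad P_j(u)=\frac{e^{y_j+a_ju}}{Z(u)},\qquad s_j=\mathbb EP_j(U).
$$

Let $\mathbb E_j$ denote expectation under the density $P_jf/s_j$. For $g\in\mathbb R^{n+1}$, define

$$
\bar g(u)=\sum_kP_k(u)g_k,\qquad (\Pi g)_j=\mathbb E_j\,\bar g(U),\qquad (Dg)_k=\frac{g_k-g_{k-1}}{a_k-a_{k-1}}\quad(1\le k\le n).
$$

Thus $C(g)=(Dg)_1-(Dg)_n$. Since $P_j'=P_j(a_j-\bar a)$, the derivative $\bar g'(u)$ is the covariance of $g$ and $a$ under $P(u)$. It is positive if $g$ is nondecreasing and nonconstant. In particular, $V:=\bar a'\in(0,R^2/4]$.

The matrix $\Pi_{jk}=\mathbb E[P_jP_k]/s_j$ is positive and stochastic, with $s_j\Pi_{jk}=s_k\Pi_{kj}$. It preserves constants, so there is a unique $n\times n$ matrix $M$ with $D\Pi=MD$.

Call $g$ *quasi-convex* if $g_j\le\max(g_i,g_k)$ whenever $i<j<k$. Equivalently, no positive entry of $Dg$ precedes a negative entry.

**Lemma 2 (Extreme rows of the resolvent).** *The matrix $\Pi$ preserves quasi-convexity. The series $N=\sum_{m\ge0}M^m$ converges and has positive entries. The minors $\Delta_{kl}=N_{1k}N_{nl}-N_{1l}N_{nk}$ satisfy $\Delta_{kl}\ge0$ for $k<l$, and $\Delta_{1n}\ge1$.*

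*Proof.* *Step 1: quasi-convexity.* Let $g$ be quasi-convex and fix a level $\lambda$. Apply Lemma 1 to the measure with mass $(g_k-\lambda)e^{y_k}$ at $a_k$, whose transform is $Z(\bar g-\lambda)$. It shows that $\{\bar g\le\lambda\}$ is an interval. Next apply it to $(\bar g-\lambda)fZ^{-1}du$, whose transform at $a_j$ is $s_je^{-y_j}((\Pi g)_j-\lambda)$. It shows that $\{j:(\Pi g)_j\le\lambda\}$ is an interval of indices. If either measure is zero, the conclusion is immediate.

*Step 2: the matrix $M$.* If $g$ is nondecreasing and nonconstant, then $\bar g$ is strictly increasing. The ratios $P_j/P_{j-1}$ are strictly increasing, so $\Pi g$ is strictly increasing as well. Hence $M$ has positive entries. Moreover, $M^mD=D\Pi^m\to0$ geometrically and $D$ is onto, so $N$ converges.

Fix $i<j$ and $k<l$. For small $\epsilon>0$, let $w$ have entry $-(M_{il}/M_{ik}-\epsilon)$ at $k$, entry $1$ at $l$, and zeros elsewhere. It is the slope vector of a quasi-convex vector, and $(Mw)_i>0$. Step 1 gives $(Mw)_j\ge0$. Letting $\epsilon\to0$ yields $M_{ik}M_{jl}\ge M_{il}M_{jk}$. Thus all $2\times2$ minors of $M$ are nonnegative.

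*Step 3: the resolvent.* The partial sums satisfy $N^{(0)}=I$ and $N^{(m+1)}=I+N^{(m)}M$. Suppose rows $1$ and $n$ of $N^{(m)}$ have nonnegative minors. By the Cauchy–Binet formula, so do rows $1$ and $n$ of $Q=N^{(m)}M$. For $k<l$ we have $l\ne1$ and $k\ne n$, so the corresponding minor of $I+Q$ is

$$
(Q_{1k}+\mathbf 1\{k=1\})(Q_{nl}+\mathbf 1\{l=n\})-Q_{1l}Q_{nk}\ \ge\ \mathbf 1\{k=1,\ l=n\}.
$$

Induction and passage to the limit complete the proof. ∎

We use the minors through the Cauchy–Binet identity

$$
(N\kappa)_1(N\zeta)_n-(N\kappa)_n(N\zeta)_1=\sum_{k<l}\Delta_{kl}(\kappa_k\zeta_l-\kappa_l\zeta_k),\qquad\kappa,\zeta\in\mathbb R^n. \tag{4}
$$

For a function $r$ of at most linear growth, define

$$
G(r)_j=\frac{\mathbb E[r(U)P_j'(U)]}{s_j}=\mathbb E_j\big[r(U)(a_j-\bar a(U))\big],\qquad
\gamma(r)=NDG(r),\qquad \Gamma(r)=\gamma(r)_n-\gamma(r)_1.
$$

The vector $G(r)$ is the response of log shares when each taste $u$ moves in the direction $r(u)$. Since $N=(I-M)^{-1}$,

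$$
(I-\Pi)g=G(r)\quad\Longrightarrow\quad Dg=\gamma(r)\ \text{ and }\ C(g)=-\Gamma(r). \tag{5}
$$

In particular, $G(1)=(I-\Pi)a$ gives $\gamma(1)=\mathbf 1$ and $\Gamma(1)=0$.

**Lemma 3 (Spreading tastes).** *If $r$ has a bounded, continuous and positive derivative, then $\Gamma(r)>0$.*

*Proof.* We can write $\Gamma(r)=\mathbb E[r(U)\chi(U)]$, where $\chi$ is bounded and has mean zero. Fubini's theorem gives

$$
\Gamma(r)=\int r'(u_0)\,\Gamma(\mathbf 1\{\cdot>u_0\})\,du_0.
$$

The integrand vanishes unless $u_0$ lies in the interior $O$ of the support of $f$. Fix $u_0\in O$ and put $r_c=\mathbf 1\{\cdot>u_0\}-c$ for $c\in[0,1]$. Let $\gamma=\gamma(r_0)$, so that $\gamma(r_c)=\gamma-c\mathbf 1$. It suffices to show that $\gamma_n>\gamma_1$.

*Step 1: $G(r_c)$ is strictly quasi-convex.* Write $f=e^{-\rho}$ on $O$, with $\rho$ convex and $\rho'$ its right derivative. The function $r_cf$ has bounded variation and vanishes at infinity. Integration by parts gives $s_jG(r_c)_j=\int P_j\,d\nu$, where $\nu=-d(r_cf)$. This measure consists of the density $r_c\rho'f$ on $O$, an atom $-f(u_0)$ at $u_0$, and nonnegative atoms at the finite endpoints of $O$.

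The function $r_c\rho'$ is nonincreasing to the left of $u_0$ and nondecreasing to the right. Hence, for every $\lambda$, the set

$$
I=\{u_0\}\cup\{u\in O:r_c(u)\rho'(u)\le\lambda\}
$$

is an interval. The measure $Z^{-1}(d\nu-\lambda f\,du)$ is nonzero, nonpositive on $I$ and nonnegative off $I$. Its transform at $a_j$ is $s_je^{-y_j}(G(r_c)_j-\lambda)$. Lemma 1 therefore gives $G(r_c)_j<\max(G(r_c)_i,G(r_c)_k)$ for $i<j<k$. In terms of $w=DG(r_c)$,

$$
w_k\ge0\quad\Longrightarrow\quad w_l>0\ \text{ for all }l>k. \tag{6}
$$

*Step 2: $\gamma_n\ge0$ and $\gamma_1\le1$.* By Step 1 and Lemma 2, each vector $g^m=\Pi^mG(r_c)$ is quasi-convex. It has mean zero under $s$, because $\sum_jP_j'=0$. By the symmetry $s_j\Pi_{jk}=s_k\Pi_{kj}$, its covariance with $a$ under $s$ is

$$
\sum_js_j(\Pi^ma)_jG(r_c)_j=\mathbb E\big[r_c(U)\,(\overline{\Pi^ma})'(U)\big].
$$

The derivative on the right is positive, since $\Pi^ma$ is strictly increasing.

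For $c=0$ the covariance is positive, so $g^m$ has a positive slope. Quasi-convexity then makes its last slope nonnegative. Summing $Dg^m=M^mDG(r_0)$ over $m$ gives $\gamma_n\ge0$. For $c=1$ the covariance is negative, so the first slope of each $g^m$ is nonpositive. Summing gives $\gamma_1-1\le0$.

*Step 3: conclusion.* If $\gamma_1<0$, Step 2 gives $\gamma_n>\gamma_1$. Otherwise take $c=\gamma_1\in[0,1]$ and $w=DG(r_c)$, so that $(Nw)_1=0$. Since $N$ is positive, (6) forces $w_1<0<w_n$. Also $(Nw^-)_1=(Nw^+)_1>0$, and all negative entries of $w$ precede all positive ones. Applying (4) to $\kappa=w^-$ and $\zeta=w^+$ gives

$$
(Nw^+)_1\,(Nw)_n=\sum_{k<l}\Delta_{kl}\,w_k^-w_l^+\ \ge\ w_1^-w_n^+>0.
$$

Hence $\gamma_n-\gamma_1=(Nw)_n>0$. ∎

**Lemma 4 (Variance bounds).** *Let $U$ have a smooth density $e^{-H}$ on $\mathbb R$, with $1/\tau\le H''\le\Lambda$. Then $1/\Lambda\le\operatorname{Var}U\le\tau$. Moreover, $\mathbb E\,p(U)^2\ge2/\Lambda^2$ for every monic quadratic $p$.*

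*Proof.* The first claim follows from the Cramér–Rao and Brascamp–Lieb inequalities,

$$
1/\mathbb EH''\le\operatorname{Var}U\le\mathbb E[1/H'']
$$

(see Chewi and Pooladian, 2022, Lemma 2). The second is a bound of the type of Bhattacharyya (1946). Integration by parts gives

$$
\mathbb E[p\,(H'^2-H'')]=\mathbb Ep''=2,\qquad \mathbb EH'^2=\mathbb EH'',\qquad \mathbb EH'^4=3\,\mathbb E[H'^2H''].
$$

Hence $\mathbb E(H'^2-H'')^2=\mathbb E[H'^2H'']+\mathbb EH''^2\le2\Lambda^2$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 5 (Uniformity in the shares).** *Let $U\sim N(0,\Sigma)$ multiply characteristics $x_j\in\mathbb R^{d_1}$, and put $\pi_j=e^{y_j}/\sum_ke^{y_k}$. Along any segment of positive semidefinite matrices with direction $B$, the inverse has a derivative $\dot y(\pi,x,\Sigma)[B]$ that is linear in $B$. This derivative extends to a jointly continuous function with $\pi$ in the closed simplex. In particular, it is bounded uniformly in the shares when $(x,\Sigma,B)$ is bounded.*

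*Proof.* Put $Z(u)=\sum_k\pi_ke^{x_k'u}$ and $P_k=\pi_ke^{x_k'u}/Z$. Let $\mathbb E_j$ reweight the law of $U$ in proportion to $e^{x_j'U}/Z(U)$, and let $\Pi_{jk}=\mathbb E_jP_k$. Let $\bar x(u)$ and $V(u)$ be the mean and variance of $x$ under $P(u)$.

For a smooth function with bounded derivatives, the derivative of its Gaussian expectation in direction $B$ is the expectation of $\frac12\operatorname{tr}(B\nabla^2)$ applied to it. Differentiating the share equations therefore gives

$$
((I-\Pi)\dot y)_j=-\tfrac12\,\mathbb E_j\big[(x_j-\bar x)'B(x_j-\bar x)-\operatorname{tr}(BV)\big],\qquad \dot y_0=0. \tag{7}
$$

Write $U=\Sigma^{1/2}v$ and note that $e^{x_j'u}/Z(u)\le\exp(2\max_k\|x_k\|\,\|u\|)$. By dominated convergence, all coefficients of (7) are continuous, including on the boundary of the simplex.

The stochastic matrix $\Pi$ always has a strictly positive column. It therefore strictly contracts $\max_jg_j-\min_jg_j$, and $I-\Pi$ is invertible modulo constants. This justifies the implicit differentiation and proves continuity of the solution. ∎

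## Appendix B: Proofs of Main Theorems

**Proof of Theorem 1.** Alternatives with equal $a$ satisfy $y_j-y_k=\log(s_j/s_k)$ for every $\tau$. Merge them into one alternative with mean utility $\log\sum e^{y_j}$. This changes $C$ by a quantity that does not depend on $\tau$, so we may assume distinct values.

*Part 1.* Let $\iota(u)=u$. The shares are continuously differentiable in $(y,\sigma)$, and $I-\Pi$ is invertible modulo constants. Differentiating the log shares gives $(I-\Pi)\partial_\sigma y=-G(\iota)/\sigma$. By (5) and Lemma 3,

$$
\partial_\tau C=\Gamma(\iota)/(2\tau)>0. \tag{8}
$$

*Part 2, upper bound.* Let $U\sim N(0,\tau)$ with $\tau>0$. Gaussian integration by parts gives

$$
G(\iota)_j/\tau=\mathbb E[P_j'']/s_j=\mathbb E_j[(a_j-\bar a)^2-V].
$$

On the other hand, $((I-\Pi)a^2)_j=\mathbb E_j[a_j^2-\bar a^2-V]$. Since $a_j^2-\bar a^2=(a_j-\bar a)^2+2\bar a(a_j-\bar a)$,

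$$
(I-\Pi)a^2=G(\iota/\tau+2\bar a).
$$

Now $C(a^2)=-2L$, so (5) and (8) give $\partial_\tau C=L-\Gamma(\bar a)$. Lemma 3 applies to $r=\bar a$ and gives $\partial_\tau C<L$.

*Part 2, lower bound.* Put $\eta=(1+\tau R^2/4)^{-1}$. For real $x$, let $\mathbb E^x$ denote expectation under the density proportional to $\exp(xu-u^2/(2\tau))/Z(u)$, so that $\mathbb E^{a_j}=\mathbb E_j$. The negative logarithm of this density has second derivative $1/\tau+V\in[1/\tau,\,1/(\tau\eta)]$.

Under this law, let $W_x$ be the variance of $U$. Let $\lambda_x$ and $p_x(U)$ be the slope and residual from regressing $U^2$ on $(1,U)$. Then

$$
\partial_x\mathbb E^xU=W_x,\qquad \partial_x\mathbb E^xU^2=W_x\lambda_x.
$$

Differentiating $\operatorname{Cov}^x(U^2-\lambda_xU,\,U)=0$ gives

$$
W_x\,\partial_x\lambda_x=\mathbb E^x\big[p_x(U)(U-\mathbb E^xU)^2\big]=\mathbb E^xp_x(U)^2.
$$

Lemma 4 therefore yields $W_x\ge\tau\eta$ and $\partial_x\lambda_x\ge2\tau\eta^2$.

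Let $\kappa=DG(1)$ and $\zeta=DG(\iota)/(2\tau)$. Integration by parts gives $G(1)_j=\mathbb E_jU/\tau$ and $G(\iota)_j=\mathbb E_jU^2/\tau-1$. Thus $\kappa_k$ and $\zeta_k$ are the averages of $W_x/\tau$ and $W_x\lambda_x/(2\tau^2)$ over $x\in[a_{k-1},a_k]$. For $k<l$, average over $x\in[a_{k-1},a_k]$ and $x'\in[a_{l-1},a_l]$ to obtain

$$
\kappa_k\zeta_l-\kappa_l\zeta_k
=\operatorname{avg}\frac{W_xW_{x'}(\lambda_{x'}-\lambda_x)}{2\tau^3}
\ \ge\ \eta^4\operatorname{avg}(x'-x)\ \ge\ 0.
$$

For $(k,l)=(1,n)$, the average of $x'-x$ is $L$. Since $N\kappa=\mathbf 1$, the left side of (4) equals $\partial_\tau C$. Keeping only the term $(1,n)$ on the right gives $\partial_\tau C\ge\eta^4L$. Both bounds extend to $\tau=0$ by Lemma 5. ∎

**Proof of Proposition 1.** Evaluate $\psi=-\partial_\tau y$ at the boundary point $\pi\propto(1,e^{-2\tau},0,0)$ of Lemma 5. There $\bar a=P_1$. Equation (7) and Gaussian integration by parts give

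$$
\psi_j=\frac{\mathbb E_jU^2-\tau}{2\tau^2}+\Big(j-\frac{\mathbb E_jU}{\tau}\Big)\psi_1,\qquad\psi_0=0.
$$

Under $\mathbb E_j$, the density of $U/\tau$ is proportional to $\exp\{\tau[jw-w^2/2-(w-2)^+]\}$ times a factor in $[\frac12,1]$. The bracket is strongly concave and is maximized at $\min(j,2)$. Hence $U/\tau\to\min(j,2)$ in mean square as $\tau\to\infty$. It follows that

$$
\psi\to(0,\tfrac12,2,\tfrac52),\qquad D\psi\to(\tfrac12,\tfrac32,\tfrac12).
$$

Reversing the order of the alternatives gives the limit $-(\frac12,\frac32,\frac12)$. By Lemma 5, both limits are approached by markets with positive shares.

The functional has the form $\sum_k\lambda_k(Dy)_k$ with $\sum_k\lambda_k=0$. Its derivative approaches $-\lambda_2$ in the first case and $\lambda_2$ in the second. So $\lambda_2=0$, and the functional is $\lambda_1C$. ∎

**Proof of Theorem 2.** The variables $q_t$, $\underline\ell_t$ and $\bar\ell_t$ are bounded, since $\|h_t\|\le1$ and $\bar\ell_t=-h_t'a_t^2/2$. By Lemma 5, $\xi_t(\theta)-\xi_t$ is bounded for each $\theta$. For any bounded balanced $\omega$, iterated expectations give

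$$
\mathbb E[\omega_th_t'\xi_t(\theta)]=\mathbb E\big[\omega_th_t'(y_t(\tau)-y_t(\tau_0))\big]. \tag{9}
$$

Theorem 1 gives $h_t'\partial_\tau y_t\in[\underline\ell_t,\bar\ell_t]$. The derivative of (9) is therefore at least $S(\omega)$ on $[0,\bar\tau]$.

The criterion defining $b^*$ is continuous and coercive on the finite-dimensional subspace $\{q_t'b\}$ of $L^2$, so a minimizer exists. Its first-order condition is $\mathbb E[\omega_t^*q_t]=0$. Its minimum value is $\mathbb E\omega_t^{*2}$, which is positive by Condition 3.2. Considering each sign of $\omega_t^*$ shows that

$$
\min(\omega_t^*\underline\ell_t,\ \omega_t^*\bar\ell_t)=\omega_t^*(\omega_t^*+q_t'b^*).
$$

Hence $S(\omega^*)=\mathbb E\omega_t^{*2}>0$, and the first moment forces $\tau=\tau_0$. The remaining moments then read $\mathbb E[\mu_t'\mu_t](b_0-b)=0$, so $b=b_0$. ∎

**Proof of Theorem 3.** *Part 1.* Theorem 1 gives $\hat S\le\hat m'\le\hat B$. The untruncated map therefore has derivative in $[0,1-\hat S/\hat B]$, and truncation does not increase distances. The fixed point is the root of $\hat m$ if there is one. Otherwise it is the endpoint at which $|\hat m|$ is smallest.

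*Part 2.* When $\hat S>0$, Part 1 gives $\hat m(\hat\tau)(\hat\tau-\tau_0)\le0$. Thus

$$
\hat S(\hat\tau-\tau_0)^2\le(\hat m(\hat\tau)-\hat m(\tau_0))(\hat\tau-\tau_0)\le|\hat m(\tau_0)|\,|\hat\tau-\tau_0|.
$$

So $\hat S|\hat\tau-\tau_0|\le|\hat m(\tau_0)|$, which also holds when $\hat S=0$.

Let $\varepsilon_t=h_t'\xi_t$, and let $Q$ be the orthogonal projection of $\mathbb R^T$ onto the sample span of $\phi^K$. The constraints in Step 1 give

$$
|\hat m(\tau_0)|=|\mathbb E_T[\hat\omega_t\varepsilon_t]|\le\|Q\varepsilon\|/\sqrt T.
$$

Given $z_1,\dots,z_T$, the $\varepsilon_t$ are independent, with mean zero and variance at most $\bar v$. Hence $\mathbb E\|Q\varepsilon\|^2\le K\bar v$.

*Part 3.* Let $A=\mathbb E[\phi^Kh_t'X_t]$, with sample analogue $\hat A$. Write $\omega=\phi^{K\prime}\lambda$, so that $\lambda'A=0$. By assumption, $\hat A$ vanishes on the null space of $A$. Since $\hat A\to_pA$, the two matrices have equal rank with probability approaching one, and the projections onto their column spaces converge.

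The residual $\tilde\lambda$ from projecting $\lambda$ on the columns of $\hat A$ thus satisfies $\tilde\lambda'\hat A=0$ and $\tilde\lambda\to_p\lambda$. After rescaling by a factor tending to one, it is feasible in Step 1. Its objective converges in probability to $S(\omega)$. The rate now follows from Part 2. ∎

**Proof of Theorem 4.** By Condition 3.3, $|B|_*=\max_i|e_i'Be_i|$ is a norm on symmetric matrices. At the characteristics of $\mu^i$, the model has one random coefficient with variance $e_i'\Sigma e_i$. Equation (7) and Theorem 1 give

$$
c^{i\prime}\dot y[B]=k_i(\pi,\Sigma)\,e_i'Be_i,\qquad k_i(\pi,\Sigma)\ge k_0>0,
$$

where $k_0$ depends only on the $\mu^i$ and $\bar\tau$. By Lemma 5 and compactness, there is a bounded neighborhood $\mathcal N_i$ of $\mu^i$ on which

$$
\big|c^{i\prime}\dot y[B]-k_i(\pi,\Sigma)\,e_i'Be_i\big|\le\tfrac12k_0|B|_*\qquad\text{for all }\pi,\Sigma,B. \tag{10}
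$$

We balance by exponential tilting, as in Hainmueller (2012). Let $q_t^i$ collect the entries of $c^{i\prime}\mu_t$ that belong to nonconstant columns. The entry for an intercept is zero by Condition 3.3. On the event $\{\mu_t\in\mathcal N_i\}$, the support of $q_t^i$ contains a neighborhood of zero. The function

$$
\lambda\mapsto\mathbb E\big[\mathbf 1\{\mu_t\in\mathcal N_i\}e^{\lambda'q_t^i}\big]
$$

is therefore coercive and has a minimizer $\lambda_i$. Take $\omega_t^i\propto\mathbf 1\{\mu_t\in\mathcal N_i\}e^{\lambda_i'q_t^i}$, with mean one. The first-order condition gives $\mathbb E[\omega_t^ic^{i\prime}\mu_t]=0$.

The moment $m_i=\mathbb E[\omega_t^ic^{i\prime}\xi_t(\Sigma,b)]$ thus depends only on $\Sigma$ and vanishes at $\Sigma_0$. Put $B=\Sigma-\Sigma_0$ and choose $i$ with $|e_i'Be_i|=|B|_*$. Integrating (10) along the segment from $\Sigma_0$ to $\Sigma$ gives $|m_i|\ge k_0|B|_*/2$. So the instruments $\omega_t^ic^i$ identify $\Sigma$, and $\mu_t$ then identifies $b$. ∎

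**Proof of Theorem 5.** For large $\sigma$, the model approaches the pure characteristics model, whose scale is a normalization (Berry and Pakes, 2007). We turn this approximation into an exact failure of (3).

*Step 1: the limit.* Generate shares from mean utilities $\sigma y$ at scale $\sigma$. Invert them at scale $2\sigma$, and write the result as $\sigma(y+E_\sigma(a,y))$. We claim that $E_\sigma(a,y)\to y$ uniformly on compact sets of strictly concave pairs.

Take $\sigma_i\to\infty$ and $(a^i,y^i)\to(a,y)$, with $(a,y)$ strictly concave. By dominated convergence, the shares tend to the probabilities that each alternative maximizes $y_k+a_kv$. These are positive. In increasing order of $a$, the first $k$ alternatives have total probability $F(-(Dy)_k)$.

Write the inverse at scale $2\sigma_i$ as $2\sigma_i\tilde y^i$. The sequence $\tilde y^i$ is bounded, since otherwise some share would tend to zero along a subsequence. Any limit point $\tilde y$ gives the same limiting probabilities as $y$. They are positive, so $(a,\tilde y)$ is strictly concave, and the formula above gives $D\tilde y=Dy$. Both vectors vanish at the outside option, so $\tilde y=y$. Thus $E_{\sigma_i}(a^i,y^i)=2\tilde y^i-y^i\to y$, which proves the claim.

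*Step 2: an exact solution.* Choose $r>0$ such that $(a,y)$ is strictly concave whenever $(a,g)$ lies in the given compact set and $\|y-g\|\le r$. Fix $\sigma$ so large that $\|E_\sigma(a,y)-y\|\le r/2$ for all these pairs. By Lemma 5, $\|E_\sigma(a,y)\|\le A_\sigma$ for some constant $A_\sigma$ and *all* $y\in\mathbb R^J$. Choose $\epsilon\in(0,1)$ with $4\epsilon A_\sigma\le r$.

For $\|y-g\|\le r$, put $y^\dagger=(g-(1-\epsilon)y)/\epsilon$. The continuous map

$$
y\mapsto g+y-(1-\epsilon)E_\sigma(a,y)-\epsilon E_\sigma(a,y^\dagger)
$$

sends this ball into itself. By Brouwer's theorem it has a fixed point, which satisfies

$$
(1-\epsilon)y+\epsilon y^\dagger=g,\qquad (1-\epsilon)E_\sigma(a,y)+\epsilon E_\sigma(a,y^\dagger)=g. \tag{11}
$$

The fixed-point correspondence has a compact graph, so its lexicographically smallest element is measurable in $(a,g)$.

*Step 3: the shocks.* Take $g=\mu_tb$. Given $(X_t,z_t)$, let the true mean utility be $\sigma y$ with probability $1-\epsilon$ and $\sigma y^\dagger$ with probability $\epsilon$. Define $\xi_t$ as this vector minus $\sigma X_tb$. It is bounded, and the first equation in (11) gives $\mathbb E[\xi_t\mid z_t]=0$. Adding the two equations gives $\mathbb E[y_t(4\sigma^2)\mid z_t]=2\sigma\mu_tb$. This is (3) at $(4\sigma^2,2\sigma b)$. ∎

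**Proof of Corollary 1.** Every solution of (3) solves the unconditional moments, so (b) implies (a).

With three alternatives, $q_t'b>0$ says exactly that $(a_t,\mu_tb)$ is strictly concave. Theorem 5 therefore shows that (a) implies (c).

Suppose (c) holds. Then the origin lies in the convex hull of the finitely many values of $q_t$, since otherwise a separating hyperplane would violate (c). Hence some nonzero $\omega\ge0$ is balanced. By Theorem 1, the moment (9) is strictly increasing on $[0,\infty)$. The instruments $(\omega_th_t,\mu_t)$ then identify $\theta_0$ as in the proof of Theorem 2, which gives (b). ∎
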